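# Symmetric Hopfield Networks with Smooth Sigmoids Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the state of an analog Hopfield network with symmetric weights always converges. The energy argument of Cohen, Grossberg and Hopfield shows that trajectories approach the set of equilibria. Convergence to a single equilibrium is known when the equilibria are isolated or the activation is piecewise analytic, and it is often asserted in general. We show that it fails in general. First, we construct a two-layer network of 14 neurons, sharing one infinitely smooth, odd, S-shaped sigmoid, in which an open set of initial states gives non-convergent trajectories. The same network fails in continuous time, under sequential updates and under parallel updates. Second, we show that in larger networks the sigmoid can be arbitrarily close to tanh in any $C^k$ norm, while the trajectories follow a prescribed infinite sequence of patterns. Their limit set can be a cube of any dimension. Finally, we determine how much regularity restores convergence: all symmetric networks with sigmoids in a given Denjoy–Carleman class converge if and only if the class is quasianalytic.

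## 1 Introduction

Recurrent networks with symmetric weights compute by relaxing to an equilibrium. This principle underlies associative memories (Hopfield, 1984; Kosko, 1988; Krotov, 2021) and learning rules such as equilibrium propagation (Scellier and Bengio, 2017). The standard model has $n$ neurons with states $u_i$ and outputs $x_i=\sigma(u_i)$, evolving by

$$\dot u_i=A_i(u)\Big(-u_i+\sum_{l\in[n]}W_{il}\,\sigma(u_l)+b_i\Big),\qquad i\in[n].\tag{1}$$

Here $W$ is symmetric, $\sigma$ is a sigmoid, and the $A_i$ are smooth positive functions, e.g., inverse time constants. With $g=\sigma^{-1}$, the energy

$$E(x)=\sum_{i\in[n]}\int_0^{x_i}g(\xi)\,d\xi-\frac12\langle x,Wx\rangle-\langle b,x\rangle\tag{2}$$

decreases along trajectories (Cohen and Grossberg, 1983; Hopfield, 1984), and every limit point of a trajectory is an equilibrium.

The result of the computation, however, is the *limit* of the trajectory, and the energy argument does not show that a limit exists. A trajectory could drift forever along a continuum of equilibria. *We show that this happens, even for sigmoids arbitrarily close to tanh.*

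**Literature review.** Cohen and Grossberg (1983) sought *absolute stability*, i.e., convergence for all admissible parameters and nonlinearities. They obtained convergence when the equilibrium set is totally disconnected. Hirsch (1989) discusses the distinction between convergence and approach to the equilibrium set. In discrete time, Marcus and Westervelt (1989) give an energy function, and Koiran (1994) proves convergence to fixed points or two-cycles under finiteness hypotheses. For arbitrary equilibrium sets, convergence of (1) is known in the Hopfield case of constant $A_i$ for piecewise linear activations (Forti and Tesi, 2001), analytic activations (Forti and Tesi, 2004) and piecewise analytic activations (Di Marco et al., 2003). The last two results rest on the Łojasiewicz inequality. Recent treatments of general activations use the energy argument alone (Krotov, 2021; van der Schaft, 2026). For instance, Krotov (2021) states that monotone activations and an energy bounded below guarantee convergence to a fixed point. We know of no earlier proof or counterexample for general smooth sigmoids.

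Gradient flows of unrestricted smooth functions can fail to converge (Curry, 1944; Palis and de Melo, 1982; Absil et al., 2005), as can semilinear heat equations with space-dependent nonlinearities (Poláčik and Simondon, 2002). These examples design a function of several variables. In (2), all interactions are bilinear and only one function of one variable is available. Our construction drives the network by a clock subnetwork, an idea that Šíma and Orponen (2003) used to simulate terminating computations. Our clock consists of several neurons tied by a consensus penalty. To analyze its equilibria we use an argument from distributed clustering: at a stationary point, the disagreement is of the order of the local gradients, and summing the stationarity equations cancels the penalty (Kar and Swenson, 2019; Armacki et al., 2024, proof of Theorem 2). For our penalty the cancellation holds only to first order, and the second-order term drives the motion.

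**Contributions.**

- We show that symmetric networks with smooth sigmoids are *not absolutely stable*. Fourteen neurons in two layers suffice, and the failure occurs on an open set of initial states, in both continuous and discrete time.
- We show that a $C^k$-small change of tanh can make trajectories follow *any prescribed infinite sequence of patterns*. The weights depend only on $k$ and on the dimension of the patterns.
- We show that, among Denjoy–Carleman classes, *quasianalyticity is necessary and sufficient* for absolute stability. Sufficiency follows from known results, while necessity is new.

**Paper organization.** Section 2 states the problem, Section 3 builds the networks, Section 4 gives the results and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The norm $\|f\|_{C^k}$ is the largest supremum norm of $f,f',\dots,f^{(k)}$. Scalar functions act on vectors coordinatewise. The superscript in $x^t$ denotes time.

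## 2 Problem formulation

We consider networks $(W,b,\sigma)$ that satisfy two standard conditions.

**Assumption 1.** The matrix $W$ is symmetric and has zero diagonal.

**Assumption 2.** The function $\sigma$ is a *sigmoid*, i.e., $\sigma\in C^\infty(\mathbb R)$, $\sigma'>0$ and $\sigma(\mathbb R)=(-1,1)$.

An *equilibrium* is a zero of $\nabla E(x)=g(x)-Wx-b$. A network is *bipartite* if its neurons split into a visible and a hidden layer, with no connections inside either layer. We treat three dynamics.

**Example 1.** *Continuous time*: $x(t)=\sigma(u(t))$, where $u$ solves (1). We put $x^t=x(t)$ for integer $t$.

**Example 2.** *Sequential updates*: the neurons perform $x_i\leftarrow\sigma((Wx+b)_i)$ in a fixed order, and $x^t$ is the output after $t$ sweeps.

**Example 3.** *Parallel updates*: $x^{t+1}=\sigma(Wx^t+b)$.

The problem is to decide whether every trajectory converges to an equilibrium or, in Example 3, to an orbit of period at most two. We measure regularity between smooth and analytic on the usual scale.

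**Definition 1.** A *weight sequence* $M$ is a positive sequence with $M_0=M_1=1$ and $M_p^2\le M_{p-1}M_{p+1}$. The *Denjoy–Carleman class* $\mathcal C_M$ consists of the smooth functions $f$ such that, on each compact subinterval of the domain, there are $C,R>0$ with

$$|f^{(p)}|\le C R^p\,p!\,M_p\qquad\text{for all }p\ge0.\tag{3}$$

We call $M$ *quasianalytic* if $\sum_p M_p/((p+1)M_{p+1})=\infty$.

**Remark 1.** The choice $M_p\equiv1$ gives the analytic functions. The Gevrey classes, $M_p=(p!)^\alpha$ with $\alpha>0$, are not quasianalytic. Every $\mathcal C_M$ contains the analytic functions and is closed under sums, products, antiderivatives and affine changes of variable. It also contains the inverse of each of its members with nonvanishing derivative (Komatsu, 1979).

## 3 Proposed family of networks

Fix integers $d\ge1$ and $k\ge2$. Put $S=\log\cosh$, $\beta=\operatorname{artanh}(1/3)$ and $\mathcal A=[d]\times\{+,-\}$. For $s\in\mathbb R^d$ and $a=(i,\pm)\in\mathcal A$, write $s_a=\pm s_i$. We first specify a bipartite pair $(W,b)$ and then the sigmoid. Appendix B explains the mechanism informally.

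**Visible neurons.** There are $3d+1$ visible neurons $v$, with distinct operating points $o_v\in(0,1/4)$. Their deviations $y_v=x_v-o_v$ are named as follows: $s_1,\dots,s_d$ hold the pattern, while $\tau$ and $z_a$, $a\in\mathcal A$, form the clock. The clock disagreements are $w_a=z_a-\tau$.

**Coupling neurons.** A hidden neuron $m$ is specified by its net input $I_m(y)=b_m+\sum_vW_{mv}(o_v+y_v)$, which can be any affine function of $y$. For a small $\lambda>0$ and each $a\in\mathcal A$, we include three hidden neurons, with net inputs

$$\beta+2\lambda(\tau+z_a),\qquad \beta+\lambda(s_a+w_a),\qquad \beta+\lambda(s_a-w_a).$$

Define

$$F_{s_i}(t)=2S(\beta+\lambda t)+2S(\beta-\lambda t),\quad F_{z_a}(t)=\tfrac12S(\beta+4\lambda t),\quad F_\tau(t)=d\,S(\beta+4\lambda t).$$

Then

$$\sum_vF_v(y_v)-\sum_{m\text{ coupling}}S(I_m(y))=\sum_{a\in\mathcal A}U(s_a,\tau,w_a),\tag{4}$$

where, for scalar arguments,

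$$\begin{aligned}U(s,\tau,w)={}&\tfrac12S(\beta+4\lambda\tau)+\tfrac12S(\beta+4\lambda\tau+4\lambda w)-S(\beta+4\lambda\tau+2\lambda w)\\&+2S(\beta+\lambda s)-S(\beta+\lambda s+\lambda w)-S(\beta+\lambda s-\lambda w).\end{aligned}$$

Taylor expansion in $w$ shows that $U$ is a consensus penalty whose stiffness depends on $s$:

$$U=\tfrac12\kappa(s,\tau)w^2+O(w^3),\qquad \kappa(s,\tau)=\lambda^2\big[4S''(\beta+4\lambda\tau)-2S''(\beta+\lambda s)\big].\tag{5}$$

At the origin, $\kappa=16\lambda^2/9$, $\partial_s\kappa=32\lambda^3/27$ and $\partial_s^2\kappa=64\lambda^4/27$. Hence $\kappa\,\partial_s^2\kappa-2(\partial_s\kappa)^2=1024\lambda^6/729>0$. Near the origin, the analytic function $H=-1/(2\kappa)$ therefore satisfies

$$H<0,\qquad\partial_sH>0,\qquad\partial_s^2H>0.\tag{6}$$

**Pools.** Each visible neuron $v$ also has a private pool of hidden neurons, with net inputs $\beta_m+\lambda_my_v$. Put

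$$g_v(t)=b_v+F_v'(t)+\sum_{m\in\operatorname{pool}(v)}\lambda_m\tanh(\beta_m+\lambda_mt).\tag{7}$$

**Lemma 1.** *The number $\lambda$, the pools and the biases $b_v$ can be chosen so that $g_v(t)-\operatorname{artanh}(o_v+t)=O(|t|^{k+1})$ as $t\to0$, and $|\tanh I_m(0)|\ne o_v$, for all visible $v$ and hidden $m$. If $k=2$, one neuron per pool suffices.*

This fixes $(W,b)$. For $k=2$ there are $2(3d+1)+6d=12d+2$ neurons.

**Gates.** Let $M$ be a non-quasianalytic weight sequence, and let $\gamma^1,\gamma^2,\ldots\in[-1,1]^d$ be patterns. Lemma 3 in the Appendix provides a nondecreasing $\zeta\in\mathcal C_M$ that vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The function $\chi(t)=\zeta(t-2)-\zeta(t-4)$ is supported in $[3,6]$ and equals $1$ on $[4,5]$.

Let $r,\theta_0,\varepsilon_1,\varepsilon_2,\dots$ be small positive numbers, chosen in this order in Appendix C. For $j\ge1$, set

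$$\ell_j=10^{-j}r,\qquad\mu_j=\varepsilon_j^2/j,\qquad\chi_j(t)=\chi(t/\ell_j),\qquad\zeta_j(t)=\zeta(t/\ell_j),$$

$$\alpha_{j,a}(t)=\big(\partial_sH(r\gamma^j_a,t)\big)^{-1/2},\qquad p_{j,a}=\chi_j\alpha_{j,a},\qquad R_j(s,\tau)=\sum_{a\in\mathcal A}\alpha_{j,a}(\tau)^2H(s_a,\tau).$$

Products with $\chi_j$ are extended by zero outside its support. The $j$-th gate is

$$P_j=\varepsilon_j\sum_{a\in\mathcal A}\int_\tau^{z_a}p_{j,a}\;-\;\varepsilon_j^2\chi_j(\tau)^2R_j(r\gamma^j,\tau)\;+\;\mu_j\int_0^\tau\zeta_j.\tag{8}$$

To confine the state, define $\theta$ by $\theta(0)=0$ and $\theta'(t)=\theta_0[\zeta(t/r)-\zeta(-t/r)]$. This function is even and convex, and it vanishes exactly on $[-r,r]$. Put $\Theta=\theta(\tau)+\sum_i\theta(s_i)$ and $P=\sum_jP_j$.

Since $\int_\tau^{z_a}=\int_0^{z_a}-\int_0^\tau$, these are *sums of functions of single neurons*. We write

$$P_j=\sum_v\varphi_{j,v}(y_v),\qquad\Theta+P=\sum_v\varphi_v(y_v).$$

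**The sigmoid.** The cutoff $\omega(t)=\zeta(t+5)-\zeta(t-2)$ is supported in $[-4,4]$ and equals $1$ on $[-3,3]$. We take $\sigma=g^{-1}$, where

$$\begin{aligned}g(x)&=\operatorname{artanh}x+\sum_v\big[f_v(x-o_v)-f_v(-x-o_v)\big],\\ f_v(t)&=\omega(t/r)\big[g_v(t)+\varphi_v'(t)-\operatorname{artanh}(o_v+t)\big].\end{aligned}\tag{9}$$

## 4 Main results

Section 4.1 introduces a notion of descent that covers continuous and discrete time. Section 4.2 states the non-convergence theorem, and Section 4.3 gives the regularity threshold.

### 4.1 Setting up the analysis

**Definition 2.** For $c>0$, a sequence $\{x^t\}_{t\ge0}$ in $(-1,1)^n$ is a *$c$-descent sequence* if, for all $t$,

$$E(x^t)-E(x^{t+1})\ge c\|\nabla E(x^t)\|^2,\qquad c\|x^{t+1}-x^t\|\le\|\nabla E(x^t)\|.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and consider Example 1 or 2. For every compact $X_0\subset(-1,1)^n$, there are $c>0$ and a compact box $X\subset(-1,1)^n$ such that every trajectory starting in $X_0$ stays in $X$ and is a $c$-descent sequence. In Example 1, moreover, $c\|x(t')-x^t\|\le\|\nabla E(x^t)\|$ for $t'\in[t,t+1]$.*

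### 4.2 Failure of convergence

**Theorem 1.** *For all $d\ge1$ and $k\ge2$, there is a bipartite pair $(W,b)$ satisfying Assumption 1, with $n=12d+2$ if $k=2$, that has the following property. Let $\delta>0$, let $M$ be a non-quasianalytic weight sequence, and let $\{\gamma^j\}$ be any sequence in $[-1,1]^d$. Then there are a sigmoid $\sigma\in\mathcal C_M$ and a smooth embedding $\iota$ of $[-1,1]^d$ into the set of local minimizers of $E$ such that:*

1. *The sigmoid is odd and strictly concave on $(0,\infty)$. It equals $\tanh$ outside a compact set, and $\|\sigma-\tanh\|_{C^k}<\delta$.*
2. *For every $c>0$, there are an index $J$ and a nonempty open set $\mathcal O_c$ such that every $c$-descent sequence starting in $\mathcal O_c$ has all its limit points in $\iota([-1,1]^d)$ and admits times $t_J<t_{J+1}<\cdots$ with*
$$\lim_{j\to\infty}\|x^{t_j}-\iota(\gamma^j)\|=0.$$

A dense sequence of patterns now settles the problem of Section 2.

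**Corollary 1.** *Let $\{\gamma^j\}$ be dense in $[-1,1]^d$. In Examples 1 and 2, the network of Theorem 1 has a nonempty open set of initial states whose trajectories have the whole cube $\iota([-1,1]^d)$ as their limit set. In Example 3, it has a nonempty open set of initial states whose trajectories converge to no periodic orbit. For $d=1$ and $k=2$, the network has 14 neurons.*

**Remark 2.** The network does not depend on the dynamics. No choice of time constants, functions $A_i$ or update order makes it convergent. Replacing $\sigma$ by tanh, on the other hand, makes every trajectory in Examples 1 and 2 converge.

**Remark 3.** The failure is robust in the initial state, but no counterexample can be robust in the bias. By Sard's theorem, almost every $b$ is a regular value of $x\mapsto g(x)-Wx$, and then the equilibria are isolated.

### 4.3 Convergence and quasianalyticity

**Theorem 2.** *For a weight sequence $M$, the following are equivalent.*

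1. *$M$ is quasianalytic.*
2. *In every network satisfying Assumptions 1 and 2 with $\sigma\in\mathcal C_M$, every trajectory of Example 1 converges to an equilibrium.*
3. *The same holds for Example 2.*

In particular, no non-analytic Gevrey class guarantees convergence.

## 5 Conclusion

Symmetric weights and a smooth sigmoid do not force an analog Hopfield network to converge. While the energy decreases, the state can follow an arbitrary infinite sequence of patterns. On the Denjoy–Carleman scale, this is excluded exactly by quasianalyticity. Arguments that use the limit of the dynamics therefore need a further hypothesis on the activation or on the equilibria. We have not optimized the size of the example, and the smallest number of neurons that permits non-convergence remains open.

## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.

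Armacki, A., Bajović, D., Jakovetić, D., and Kar, S. (2024). A unified framework for center-based clustering of distributed data. arXiv:2402.01302.

Cohen, M. A., and Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Trans. Syst. Man Cybern.* 13.

Curry, H. B. (1944). The method of steepest descent for non-linear minimization problems. *Quart. Appl. Math.* 2.

Di Marco, M., Forti, M., and Tesi, A. (2003). On absolute stability of convergence for nonlinear neural network models. In *New Trends in Nonlinear Dynamics and Control and their Applications*. Springer.

Forti, M., and Tesi, A. (2001). A new method to analyze complete stability of PWL cellular neural networks. *Int. J. Bifurcation Chaos* 11.

Forti, M., and Tesi, A. (2004). Absolute stability of analytic neural networks: an approach based on finite trajectory length. *IEEE Trans. Circuits Syst. I* 51.

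Hirsch, M. W. (1989). Convergent activation dynamics in continuous time networks. *Neural Networks* 2.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proc. Natl. Acad. Sci. USA* 81.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Kar, S., and Swenson, B. (2019). Clustering with distributed data. arXiv:1901.00214.

Koiran, P. (1994). Dynamics of discrete time, continuous state Hopfield networks. *Neural Computation* 6.

Komatsu, H. (1979). The implicit function theorem for ultradifferentiable mappings. *Proc. Japan Acad. Ser. A* 55.

Kosko, B. (1988). Bidirectional associative memories. *IEEE Trans. Syst. Man Cybern.* 18.

Krotov, D. (2021). Hierarchical associative memory. arXiv:2107.06446.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.

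Marcus, C. M., and Westervelt, R. M. (1989). Dynamics of iterated-map neural networks. *Phys. Rev. A* 40.

Palis, J., and de Melo, W. (1982). *Geometric Theory of Dynamical Systems*. Springer.

Poláčik, P., and Simondon, F. (2002). Nonconvergent bounded solutions of semilinear heat equations on arbitrary domains. *J. Differential Equations* 186.

Rolin, J.-P., Speissegger, P., and Wilkie, A. J. (2003). Quasianalytic Denjoy–Carleman classes and o-minimality. *J. Amer. Math. Soc.* 16.

Scellier, B., and Bengio, Y. (2017). Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.* 11.

Šíma, J., and Orponen, P. (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation* 15.

van der Schaft, A. (2026). Hopfield neural networks as port-Hamiltonian and gradient systems. arXiv:2601.02951.

# Appendix

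## A Introduction

Appendix B describes the construction informally and is not used in the proofs. Appendix C proves all the statements of Sections 3 and 4.

## B Network intuition

Without the gates, the energy has a flat valley on which the clock neurons agree and $(s,\tau)$ is free. The last term of (8) tilts the valley, so that $\tau$ slides toward $0$.

At gate $j$, the first term of (8) pulls the clock neurons apart. Minimizing $\frac12\kappa w^2+\varepsilon_jp_{j,a}w$ over $w$ gives $\varepsilon_j^2p_{j,a}^2H$, which depends on $s$ through the stiffness. Functions of single neurons thus create the effective energy $\varepsilon_j^2\chi_j(\tau)^2[R_j(s,\tau)-R_j(r\gamma^j,\tau)]$.

This is a ridge across the valley with one pass, at $s=r\gamma^j$. The tilt leaves no equilibrium at which to stop, but it supplies too little energy to cross the ridge away from the pass. The trajectory must therefore go through the passes one after another.

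## C Missing proofs

### C.1 Proofs from Section 3

*Proof of Lemma 1.* The bias $b_v$ matches the value at $t=0$. It remains to choose the pool so that the derivatives of orders $1,\dots,k$ of $\sum_m\lambda_m\tanh(\beta_m+\lambda_mt)$ at $0$ equal

$$Y_p=\operatorname{artanh}^{(p)}(o_v)-F_v^{(p+1)}(0),\qquad p\in[k].$$

Note that $F_v''(0)$ is a positive multiple of $\lambda^2$, and the higher derivatives are $O(\lambda^3)$.

Let $k=2$. For small $\lambda$, we have $Y_1,Y_2>0$. With one neuron and $T=\tanh\beta_m$, the equations are

$$\lambda_m^2(1-T^2)=Y_1,\qquad-2\lambda_m^3T(1-T^2)=Y_2.$$

They are solved by the $T\in(-1,0)$ with $T^2/(1-T^2)=Y_2^2/(4Y_1^3)$, together with $\lambda_m=\sqrt{Y_1/(1-T^2)}$. The ratio $Y_2^2/(4Y_1^3)$ equals $o_v^2/(1-o_v^2)$ plus a positive multiple of $\lambda^2$ plus $O(\lambda^3)$. Thus $|T|$ tends to $o_v$ strictly from above as $\lambda\to0$, and it differs from every operating point for small $\lambda$.

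Let $k>2$, and put $V(\xi)=(1,\xi,\dots,\xi^{k-1})$. Since $\operatorname{artanh}'(x)=\frac12\int_{\mathbb R}e^{\xi x-|\xi|}d\xi$, the value of $(Y_p)_{p\in[k]}$ at $\lambda=0$ is

$$Y^*=\tfrac12\int_{\mathbb R}V(\xi)\,e^{\xi o_v-|\xi|}\,d\xi.$$

This vector is interior to the convex cone generated by $\{V(\xi):\xi\ne0\}$. Otherwise, separation would give a nonzero nonnegative polynomial with nonpositive integral against a positive density. Hence $Y^*$ is interior to the cone generated by finitely many $V(\xi_l)$ with $\xi_l\ne0$. These vectors span $\mathbb R^k$, and $Y^*=\sum_lc_l^*V(\xi_l)$ with all $c_l^*>0$.

For $(c_l)$ near $(c_l^*)$ and a large integer $L$, take for each $l$ exactly $L$ neurons with $\lambda_m=\xi_l/2$ and $e^{2\beta_m}=c_l/(L\xi_l^2)$. The derivative of the pool sum is then

$$\sum_l\frac{c_le^{\xi_lt}}{\big(1+c_le^{\xi_lt}/(L\xi_l^2)\big)^2}.$$

As $L\to\infty$, the map from $(c_l)$ to the $k$ derivatives at $0$ converges locally in $C^1$ to the linear surjection $(c_l)\mapsto\sum_lc_lV(\xi_l)$. By the inverse function theorem, its image contains a neighbourhood of $Y^*$ for large $L$. This neighbourhood contains $(Y_p)$ for small $\lambda$. For large $L$, we also have $\tanh\beta_m<-1/4$.

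In both cases, the coupling neurons have $\tanh I_m(0)=1/3>o_v$. ∎

From here until the end of Appendix C.3, $M$ is non-quasianalytic. Let $\mathcal B_M\subset\mathcal C_M$ consist of the functions for which (3) holds with *every* $R>0$, where $C$ may depend on $R$. This class is closed under sums, antiderivatives and affine changes of variable. It is closed under products by Leibniz's rule and $M_iM_{p-i}\le M_p$. It contains the analytic functions, because non-quasianalyticity forces $M_{p+1}/M_p\to\infty$.

Put $\|f\|_M=\sup_{p,t}|f^{(p)}(t)|/(p!M_p)$. This is finite if $f\in\mathcal B_M$ and $f'$ has compact support.

**Lemma 3.** *There is a nondecreasing $\zeta$, with $\zeta,\zeta'\in\mathcal B_M$, that vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.*

*Proof.* By Hörmander (1983, Theorem 1.3.5), for every positive, nonincreasing, summable sequence $(h_p)_{p\ge0}$, there is a compactly supported smooth $\psi\ge0$ with integral $1$ and $|\psi^{(p)}|\le2^p/(h_0\cdots h_p)$.

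The numbers $h'_p=M_{p-1}/(pM_p)$, $p\ge1$, are decreasing and summable, and $h_1'\cdots h_p'=1/(p!M_p)$. Choose increasing indices $n_i$ with $\sum_p\min\{h_p',h'_{n_i}\}\le2^{-i}$. Put $h_p=\sum_i\min\{h'_p,h'_{n_i}\}$ and $h_0=h_1$. This sequence is nonincreasing and summable, and $h_p/h_p'\to\infty$. The corresponding $\psi$ therefore lies in $\mathcal B_M$. Rescale it so that its integral is $1$ and its support has convex hull $[1,2]$, and let $\zeta(t)=\int_{-\infty}^t\psi$. ∎

Take $r<1$ so small that (6) holds on $[-4r,4r]^2$. Then $\|\theta'\|_M$ is proportional to $\theta_0$, and $\|\varphi'_{j,v}\|_M\to0$ as $\varepsilon_j\to0$. We require

$$\|\theta'\|_M\le r^{k+1},\qquad\|\varphi_{j,v}'\|_M\le2^{-j}r^{k+1}.\tag{10}$$

The series defining $P$ then converges with all derivatives on compact sets, and $\|\varphi_v'\|_M\le2r^{k+1}$.

**Lemma 4.** *If $r$ is small enough and (10) holds, then $\sigma=g^{-1}$ is a sigmoid in $\mathcal C_M$ that satisfies part 1 of Theorem 1.*

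*Proof.* By Lemma 1 and (10), the bracket defining $f_v$ in (9) has $p$-th derivative $O(r^{k+1-p})$ on $[-4r,4r]$, for $p\le k$. The constants do not depend on $r$. Leibniz's rule gives $\|f_v\|_{C^k}=O(r)$.

Thus $g-\operatorname{artanh}$ is odd, has $C^k$ norm $O(r)$, and is supported in a fixed compact subset of $(-1,1)\setminus\{0\}$. For small $r$, it follows that $g$ is an odd diffeomorphism of $(-1,1)$ onto $\mathbb R$, with $g'>0$, and with $g''>0$ on $(0,1)$. Its inverse equals tanh outside a fixed compact set and tends to tanh in $C^k$ as $r\to0$. Finally, $g\in\mathcal C_M$, so $\sigma\in\mathcal C_M$ by Remark 1. ∎

### C.2 Proofs from Section 4.1

*Proof of Lemma 2.* Take $R>\max_i(|b_i|+\sum_l|W_{il}|)$ so large that $X=[\sigma(-R),\sigma(R)]^n$ contains $X_0$. This box is invariant under both dynamics. Let $L$ bound $\|\nabla^2E\|$ on $X$.

In Example 1, $\dot x=-D\nabla E(x)$, where $D=\operatorname{diag}(A_i(u)\sigma'(u_i))$ has diagonal entries in some interval $[\eta,1/\eta]$ with $\eta>0$. The vector $G(t)=\nabla E(x(t))$ satisfies $\|\dot G\|\le(L/\eta)\|G\|$. Hence $\|G\|$ changes by at most a factor $e^{L/\eta}$ on $[t,t+1]$. Integrating $\dot E\le-\eta\|G\|^2$ and $\|\dot x\|\le\|G\|/\eta$ gives the claims.

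In Example 2, number the neurons in update order, and let $\eta\le g'\le1/\eta$ on $[\sigma(-R),\sigma(R)]$. Let $\Delta=x^{t+1}-x^t$, and let $G_i$ be the value of $\partial_iE$ just before neuron $i$ is updated. Since $W_{ii}=0$, the update minimizes $E$ in $x_i$, and $\partial_i^2E=g'(x_i)$. It therefore lowers $E$ by at least $\eta\Delta_i^2/2$, and

$$\eta|\Delta_i|\le|G_i|\le|\Delta_i|/\eta,\qquad|G_i-\partial_iE(x^t)|\le L\sum_{l<i}|\Delta_l|.$$

By induction on $i$, the norms $\|\Delta\|$ and $\|\nabla E(x^t)\|$ are within a constant factor of each other. Both inequalities of Definition 2 follow. ∎

We will use two immediate consequences of Definition 2:

$$E(x^t)-E(x^{t+1})\ge c^2\|\nabla E(x^t)\|\,\|x^{t+1}-x^t\|\ge c^3\|x^{t+1}-x^t\|^2.\tag{11}$$

### C.3 Proofs from Section 4.2

For each hidden neuron, put $e_m=x_m-\tanh I_m(y)$, and let $q=(w,e)$. Then $(s,\tau,q)$ is a smooth coordinate system. Partial derivatives below refer to these coordinates, so $\partial_\tau$ moves all clock neurons together. An unsubscripted $\nabla$ is the gradient in $x$. We work on the compact set

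$$\mathcal N=\{|s_i|\le2r,\ |\tau|\le2r,\ |w_a|\le r,\ |e_m|\le r\ \text{ for all }i,a,m\},$$

where the gradient norms in the two coordinate systems are comparable.

By Lemma 1, we can take $r$ so small that $\mathcal N\subset(-1,1)^n$, the intervals $\pm[o_v-4r,o_v+4r]$ are pairwise disjoint, and the hidden outputs avoid these intervals on $\mathcal N$.

**Lemma 5.** *On $\mathcal N$, up to an additive constant that we discard, $E=E_0+P$. Here $E_0=Q+\Theta$ and*

$$Q=\sum_aU(s_a,\tau,w_a)+\sum_mD_m,\qquad D_m=\int_{\tanh I_m(y)}^{x_m}\big(\operatorname{artanh}\xi-I_m(y)\big)\,d\xi.$$

*Proof.* Since the network is bipartite,

$$E=\sum_v\Big[\int_0^{x_v}g-b_vx_v\Big]+\sum_m\Big[\int_0^{x_m}g-x_mI_m(y)\Big].$$

On the range of a hidden output, $g=\operatorname{artanh}$. Its bracket is thus $D_m-S(I_m(y))$ plus a constant. For a visible neuron, $|y_v|\le3r$, so $g(x_v)=g_v(y_v)+\varphi_v'(y_v)$. By (7), its bracket is

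$$F_v(y_v)+\varphi_v(y_v)+\sum_{m\in\operatorname{pool}(v)}S(I_m(y))$$

plus a constant. The pool terms $S(I_m)$ cancel in the sum, and (4) gives the claim. ∎

From now on, $C$ denotes constants that may depend on $(W,b)$, $M$, $r$ and $\theta_0$, but not on $j$ or on the amplitudes $\varepsilon_i$. Constants in $O_j(\cdot)$ may also depend on $j$, but not on the amplitudes.

The functions $U$ and $D_m$ are $w^2$ and $e_m^2$, respectively, times smooth functions that are positive at the origin. In particular, $\langle q,\nabla_qQ\rangle=2Q+O(\|q\|^3)$. After a last reduction of $r$, we have on $\mathcal N$ that $D_m\ge0$ and

$$\begin{gathered}U\ge w^2/C,\qquad|\partial_wU|\ge|w|/C,\qquad\|q\|^2/C\le Q\le C\|q\|^2,\\ \|\nabla_qQ\|\ge\|q\|/C,\qquad\|\nabla_{s,\tau}Q\|\le C\|q\|^2.\end{gathered}\tag{12}$$

Now fix $\theta_0$ satisfying (10). The next result bounds the gradient of the energy without gates.

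**Lemma 6.** *There are $C_1>0$ and a nondecreasing $\Lambda:(0,\infty)\to(0,\infty)$, with $\int_0^1d\xi/\Lambda(\xi)<\infty$, such that*

$$\|\nabla E_0\|\ge\max\{E_0/C_1,\ \Lambda(E_0)\}$$

*at all points of $\mathcal N$ where $E_0>0$.*

*Proof.* Since $\Theta$ does not depend on $q$, (12) gives $\|q\|+\|\nabla\Theta\|\le C\|\nabla E_0\|$. On $\mathcal N$, we have $Q\le C\|q\|$, and convexity gives $\theta(t)\le2r|\theta'(t)|$ for $|t|\le2r$. This proves the first bound.

For the second, either $Q\ge E_0/2$ or one of the $d+1$ terms of $\Theta$ is at least $E_0/(2d+2)$. Writing $\theta^{-1}$ for the inverse of $\theta$ on $[r,\infty)$, we can therefore take

$$\Lambda(\xi)=C^{-1}\min\Big\{\sqrt\xi,\ \theta'\Big(\theta^{-1}\Big(\frac{\xi}{2d+2}\Big)\Big)\Big\}.$$

Its reciprocal is integrable at $0$, because $1/(\theta'\circ\theta^{-1})$ is the derivative of $\theta^{-1}$. ∎

Put $K=\max\{4,8C_1\}$, and choose thresholds $\bar E_j>0$ with

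$$\bar E_j\le\ell_j^4,\qquad\int_0^{\bar E_j}\frac{d\xi}{\Lambda(\xi/2)}\le\ell_j^2.\tag{13}$$

Let $c_0\in(0,1)$ be a small constant, fixed in Lemma 7. We choose $\varepsilon_1,\varepsilon_2,\dots$ successively, so that (10) holds, $\varepsilon_j$ is as small as Lemmas 7 and 8 require, and

$$\varepsilon_j\le c_0\ell_j^2,\qquad K\mu_j\le\bar E_{j+1},\qquad\mu_j\le\mu_{j-1}/2\quad(\text{the last for }j\ge2).\tag{14}$$

Each requirement is a positive upper bound on $\varepsilon_j$ that involves no later amplitude, so this choice is possible.

We record some properties of the gates. Let $p_a=\sum_j\varepsilon_jp_{j,a}$ and $\Gamma(\tau)=\sum_j\mu_j\int_0^\tau\zeta_j$, so that

$$P=\sum_a\int_\tau^{\tau+w_a}p_a-\sum_j\varepsilon_j^2\chi_j(\tau)^2R_j(r\gamma^j,\tau)+\Gamma(\tau).\tag{15}$$

The second term, including its minus sign, is nonnegative because $R_j<0$. The function $\Gamma$ vanishes for $\tau\le0$, and $\Gamma'>0$ for $\tau>0$. By (14),

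$$\Gamma'\ge\mu_j\ \text{ for }\tau\ge2\ell_j,\qquad\max\{\Gamma,\Gamma'\}\le2\mu_j\ \text{ for }\tau\le10\ell_j.\tag{16}$$

The $\alpha_{j,a}$ are bounded above and away from zero, uniformly in $j$. By (6), $R_j(\cdot,\tau)$ is a sum of uniformly strongly convex functions of the separate coordinates $s_i$. By the choice of $\alpha_{j,a}$, we have $\partial_{s_i}R_j(r\gamma^j,\tau)=1-1=0$. Hence $\partial_{s_i}R_j$ has the sign of $s_i-r\gamma_i^j$, and there is $\nu>0$, independent of $j$, with

$$B_j(s,\tau):=\chi_j(\tau)^2\big[R_j(s,\tau)-R_j(r\gamma^j,\tau)\big]\ge\nu\,\chi_j(\tau)^2\|s-r\gamma^j\|^2.\tag{17}$$

The following lemma shows that the clock cannot stop while $\tau>0$.

**Lemma 7.** *If $c_0$ and each $\varepsilon_j$ are small enough, the equilibria in $\mathcal N$ form the set*

$$Z=\{q=0,\ s\in[-r,r]^d,\ \tau\in[-r,0]\}.$$

*On $\mathcal N$, we have $E\ge0$, with equality exactly on $Z$, and $\|q\|^2\le C(E+\tau^4)$.*

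*Proof.* At an equilibrium, $\partial_{e_m}E=\operatorname{artanh}x_m-I_m(y)=0$. So $e=0$, and all first derivatives of the $D_m$ vanish. The equation in $w_a$ reads

$$\partial_wU(s_a,\tau,w_a)+p_a(z_a)=0.\tag{18}$$

By (12), $|w_a|\le C|p_a(z_a)|$. If $z_a$ lies in the support of $\chi_j$, this gives $|w_a|\le C\varepsilon_j<\ell_j$ for small $c_0$, and hence $\tau\in[2\ell_j,7\ell_j]$. These intervals are pairwise disjoint.

Suppose first that $\tau$ lies in none of them. Then $p_a(z_a)=0$ for all $a$, and so $w=0$. The remaining equations are $\theta'(s_i)=0$ and $\theta'(\tau)+\Gamma'(\tau)=0$. Their solutions are exactly the points of $Z$, where $E=0$.

Suppose next that $\tau\in[2\ell_j,7\ell_j]$. Then $p_a=\varepsilon_jp_{j,a}$ at both $\tau$ and $z_a$. Thus $w_a=O_j(\varepsilon_j)$, and (5) and (18) give

$$w_a=-\varepsilon_j\frac{p_{j,a}(\tau)}{\kappa(s_a,\tau)}+O_j(\varepsilon_j^2).$$

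Substitute this into $\partial_sU=\frac12(\partial_s\kappa)w^2+O(w^3)$ and $\partial_\tau U=\frac12(\partial_\tau\kappa)w^2+O(w^3)$. We obtain

$$\begin{aligned}\partial_sU&=\varepsilon_j^2\,p_{j,a}(\tau)^2\,\partial_sH(s_a,\tau)+O_j(\varepsilon_j^3),\\ \partial_\tau U+p_a(z_a)-p_a(\tau)&=\varepsilon_j^2\,\partial_\tau\big[p_{j,a}(\tau)^2H(s_a,\tau)\big]+O_j(\varepsilon_j^3).\end{aligned}$$

Summing over $a$ and using (15) and (16), the remaining equilibrium equations give

$$\begin{aligned}0=\partial_{s_i}E&=\theta'(s_i)+\varepsilon_j^2\,\partial_{s_i}B_j+O_j(\varepsilon_j^3),\\ 0=\partial_\tau E&\ge\varepsilon_j^2\big(\partial_\tau B_j+1/j\big)+O_j(\varepsilon_j^3).\end{aligned}$$

Since $|r\gamma_i^j|\le r$, the terms $\theta'(s_i)$ and $\partial_{s_i}B_j$ never have opposite signs. Therefore

$$\|\nabla_sB_j\|+\max\{\partial_\tau B_j+1/j,\ 0\}=O_j(\varepsilon_j).\tag{19}$$

The left side is continuous on $[-2r,2r]^d\times[2\ell_j,7\ell_j]$ and does not depend on the amplitudes. It is also positive there. Indeed, $\nabla_sB_j=0$ forces $\chi_j(\tau)=0$ or $s=r\gamma^j$, and in either case $\partial_\tau B_j=0$. By compactness, (19) is impossible for small $\varepsilon_j$. This identifies the equilibria.

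The supports of the $\chi_j$ are disjoint, so (14) gives $|p_a(t)|\le Cc_0t^2$. For small $c_0$, (12), (15) and Young's inequality yield

$$P\ge-Cc_0\sum_a|w_a|(\tau^2+w_a^2)\ge-\tfrac12E_0-Cc_0^2\tau^4.$$

Hence $E\ge\frac12E_0-Cc_0^2\tau^4$, which proves the bound on $\|q\|$. On the boundary of $\mathcal N$, the function $E_0$ has a positive minimum, so $E>0$ there for small $c_0$. Since $E=0$ on $Z$, every minimizer of $E$ over $\mathcal N$ is interior and therefore lies in $Z$. ∎

We next show that crossing a gate away from its pattern costs energy.

**Lemma 8.** *If $\varepsilon_j$ is small enough, every $x\in\mathcal N$ with $\tau\in[4\ell_j,5\ell_j]$ and $\|w\|<\ell_j$ satisfies*

$$E(x)\ge\varepsilon_j^2\big(\nu\|s-r\gamma^j\|^2-1/j\big).$$

*Proof.* Here $\chi_j(\tau)=1$, and the segment between $\tau$ and $z_a$ meets the support of no other $\chi_i$. Dropping nonnegative terms, we get

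$$E\ge\sum_a\Big[U(s_a,\tau,w_a)+\varepsilon_j\int_\tau^{\tau+w_a}p_{j,a}\Big]-\varepsilon_j^2R_j(r\gamma^j,\tau).$$

We claim that the $a$-th bracket is at least $\varepsilon_j^2\alpha_{j,a}(\tau)^2H(s_a,\tau)-O_j(\varepsilon_j^3)$. This is clear if the bracket is nonnegative, since $H<0$. Otherwise (12) gives $|w_a|\le C\varepsilon_j$, so the bracket equals

$$\tfrac12\kappa(s_a,\tau)w_a^2+\varepsilon_j\alpha_{j,a}(\tau)w_a+O_j(\varepsilon_j^3).$$

Completing the square proves the claim. Summing over $a$ gives $E\ge\varepsilon_j^2B_j-O_j(\varepsilon_j^3)$, and (17) finishes the proof. ∎

Between gates, any excess energy forces a large gradient.

**Lemma 9.** *Let $x\in\mathcal N$ satisfy $\tau\in[7\ell_j,10\ell_j]$, $\|w\|<\ell_j$ and $E(x)>K\mu_j$. Then $\|\nabla E(x)\|\ge\frac12\Lambda(E(x)/2)$.*

*Proof.* The values $\tau$ and $z_a$ lie in $(6\ell_j,11\ell_j)$, where every $\chi_i$ vanishes. Thus $E=E_0+\Gamma(\tau)$ near $x$. By (16) and $K\ge4$, we have $E_0\ge E/2$. By Lemma 6 and $K\ge8C_1$, we have $\|\nabla E_0\|\ge4\mu_j\ge2\Gamma'(\tau)$. Hence $\|\nabla E\|\ge\frac12\|\nabla E_0\|\ge\frac12\Lambda(E/2)$. ∎

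*Proof of Theorem 1.* Part 1 is Lemma 4. Let $\iota(\gamma)$ be the point with $s=r\gamma$, $\tau=0$ and $q=0$. It is a local minimizer of $E$ by Lemma 7.

Fix $c>0$. Choose $J\ge2$ so large that the following hold for all $j\ge J$.

(a) If $x\in\mathcal N$ and $E(x)\le\bar E_j$, the closed ball of radius $\|\nabla E(x)\|/c$ around $x$ lies in $\mathcal N$.

(b) If $x\in\mathcal N$, $E(x)\le\bar E_j$ and $|\tau|\le10\ell_j$, then $\|w\|<\ell_j$.

(c) We have $(\bar E_j/c^3)^{1/2}<\ell_j$ and $2\ell_j^2/c^2<\ell_j$.

Condition (a) holds for large $j$ because the sublevel sets of $E$ in $\mathcal N$ shrink to $Z$. This set is compact and interior to $\mathcal N$, and $\nabla E$ vanishes on it. Conditions (b) and (c) hold for large $j$ by Lemma 7 and (13).

Define

$$\mathcal O_c=\{x\in\operatorname{int}\mathcal N:\ \tau>10\ell_J,\ E(x)<\bar E_J\}.$$

This open set contains the point with $s=0$, $q=0$ and $\tau=8\ell_{J-1}$, since there $E=\Gamma(\tau)\le2\mu_{J-1}<\bar E_J$.

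Let $\{x^t\}$ be a $c$-descent sequence starting in $\mathcal O_c$, and write $E^t=E(x^t)$. By (a) and induction, the sequence stays in $\mathcal N$. Thus $E^t\ge0$, and Definition 2 gives $\nabla E(x^t)\to0$. By Lemma 7, all limit points lie in $Z$. In particular, $\limsup_t\tau^t\le0$, so the times

$$T_j=\min\{t:\tau^t\le10\ell_j\},\qquad t_j=\min\{t:\tau^t\le5\ell_j\},\qquad j\ge J,$$

are finite and positive. We prove by induction on $j$ that

$$E^{T_j-1}\le\bar E_j.\tag{20}$$

This holds for $j=J$ by the definition of $\mathcal O_c$. Assume it for some $j$. By (11) and (c), every step from time $T_j-1$ onward has length less than $\ell_j$.

Let $t''$ be the first time with $\tau^t\le8\ell_j$, and let $t'-1$ be the last earlier time with $\tau^t>10\ell_j$. Then $t'\ge T_j$, $\tau^{t'}>9\ell_j$, and $\tau^t\in(7\ell_j,10\ell_j]$ for $t'\le t\le t''$. By (b), $\|w^t\|<\ell_j$ at these times.

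Suppose that $E^{t''}>K\mu_j$. Then Lemma 9 applies at all these times. Using (11), the monotonicity of $\Lambda$ and (13), we obtain

$$\ell_j<\sum_{t=t'}^{t''-1}\|x^{t+1}-x^t\|\le\frac2{c^2}\sum_{t=t'}^{t''-1}\frac{E^t-E^{t+1}}{\Lambda(E^t/2)}\le\frac2{c^2}\int_0^{\bar E_j}\frac{d\xi}{\Lambda(\xi/2)}\le\frac{2\ell_j^2}{c^2}.$$

This contradicts (c). Hence $E^{t_j}\le E^{t''}\le K\mu_j$.

The bound on the steps also gives $\tau^{t_j}\in(4\ell_j,5\ell_j]$. Since $10\ell_{j+1}=\ell_j$, it follows that $t_j<T_{j+1}\le t_{j+1}$. Therefore $E^{T_{j+1}-1}\le K\mu_j\le\bar E_{j+1}$ by (14), which proves (20) for $j+1$.

By (b), Lemma 8 applies to $x^{t_j}$. Combined with $E^{t_j}\le K\varepsilon_j^2/j$, it gives

$$\nu\|s^{t_j}-r\gamma^j\|^2\le(K+1)/j.\tag{21}$$

Finally, $T_j\to\infty$, so $\tau^t>0$ for all $t$. As all limit points lie in $Z$, we conclude that $\tau^t\to0$ and $q^t\to0$. Thus all limit points lie in $\iota([-1,1]^d)$, and (21) gives $\|x^{t_j}-\iota(\gamma^j)\|\to0$. ∎

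*Proof of Corollary 1.* For Examples 1 and 2, take $c$ from Lemma 2 with $X_0=\mathcal N$, and start in $\mathcal O_c$. Every tail of $\{\gamma^j\}$ is dense, so Theorem 1 shows that the limit set of $\{x^t\}$ is $\iota([-1,1]^d)$. In Example 1, the last claim of Lemma 2 and $\nabla E(x^t)\to0$ show that the continuous trajectory has the same limit set.

For Example 3, consider sequential updates that process the hidden layer first. From a common initial state, the visible outputs after $t$ such sweeps equal the visible outputs after $2t$ parallel steps, because the network is bipartite. On the open set just obtained, the parallel trajectory therefore has infinitely many limit points. ∎

### C.4 Proofs from Section 4.3

*Proof of Theorem 2.* If $M$ is not quasianalytic, statements 2 and 3 fail by Corollary 1.

Let $M$ be quasianalytic. We use two published results. First, the restrictions of $\mathcal C_M$ functions to compact intervals are all definable in one polynomially bounded o-minimal expansion of the real field (Rolin et al., 2003). Second, let $f$ be a positive $C^1$ function on a bounded open set, definable in such a structure. Then there are $C>0$ and $\vartheta\in(0,1)$ such that $f^\vartheta\le C\|\nabla f\|$ wherever $f$ is sufficiently small (Kurdyka, 1998). The rest is the standard finite-length argument, as in Absil et al. (2005).

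By Lemma 2, a trajectory is a $c$-descent sequence in a compact box $X$. Let $E^\infty=\lim_tE(x^t)$ and $f=E-E^\infty$. If $f(x^t)=0$ for some $t$, then $x^t$ is an equilibrium and the trajectory is constant from then on.

Otherwise, take an open box $X'\supset X$ with closure in $(-1,1)^n$. By Remark 1, $E$ is a polynomial plus a sum of univariate $\mathcal C_M$ functions, so it is definable on $X'$. Apply the gradient inequality to $f$ on $X'\cap\{f>0\}$. By (11) and the concavity of $\xi\mapsto\xi^{1-\vartheta}$, for all large $t$,

$$c^2\|x^{t+1}-x^t\|\le C\,\frac{f(x^t)-f(x^{t+1})}{f(x^t)^\vartheta}\le\frac{C}{1-\vartheta}\Big(f(x^t)^{1-\vartheta}-f(x^{t+1})^{1-\vartheta}\Big).$$

The right side is summable, so $\{x^t\}$ converges. Its limit is an equilibrium because $\nabla E(x^t)\to0$. In Example 1, the last claim of Lemma 2 extends the convergence to all real times. ∎
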